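# Supervised Pivots in Comparison-Based Random Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a classifier can see its data only by asking which of two items is closer to a third. A comparison tree splits each node according to the nearer of two random pivots, and its supervised version draws one pivot from each class. We ask how much this use of the labels is worth. For two high-dimensional Gaussian classes compared by angle, we determine the learning curves of the trees built from $n$ sample points. With unsupervised pivots, the best error over all leaf sizes has order $1/\log n$. With supervised pivots, the error is $n^{-\gamma+o(1)}$ for an explicit $\gamma>0$, far below that of the exact nearest neighbor rule. The reuse of pivots keeps $\gamma$ below $1/2$, and a simple stopping rule strictly improves it. Finally, a rare class separates the two pivot rules for forests with any number of trees.

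## 1 Introduction

Suppose that we know the labels of $n$ items, and that we can learn about their positions only through questions of the form
$$\delta(x,x_1)\le \delta(x,x_2)\;?$$
A **comparison tree** draws two pivots $x_1,x_2$ from the data, asks this question for every item $x$, and recurses on the two groups (Uhlmann, 1991; Haghiri et al., 2017). To turn such trees into a classifier, Haghiri, Garreau and von Luxburg (2018) require the two pivots to have different labels. Similar rules drive similarity forests (Sathe and Aggarwal, 2017) and proximity forests (Lucas et al., 2019).

This looks like a weak form of supervision. No criterion is optimized, and at the root of a balanced problem half of all pairs have different labels anyway. Still, it lowers the error on all four Euclidean classification datasets of Haghiri et al. (2018), for instance from 4.21% to 2.50% on MNIST. Their theory concerns pivots that ignore the labels, so it does not address this gap. Do supervised pivots gain only a constant factor, or do they change the rate at which the tree learns?

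We show that they can reduce the required sample size exponentially. In a Gaussian model with signal-to-noise ratio $\lambda$, we prove matching upper and lower bounds for each of the following rules.

| Classifier | Probability of error |
|---|---|
| Unsupervised tree, best leaf size | $\Theta(1/\log n)$ |
| Exact nearest neighbor | $\exp\big(-(2\lambda+o(1))\sqrt{2\log n}\big)$ |
| Supervised tree, fully grown | $n^{-\gamma+o(1)}$, with $0<\gamma<1/2$ |
| Supervised tree, stopped early | $n^{-\gamma^\star+o(1)}$, with $\gamma<\gamma^\star<1$ |

Section 2 describes the trees. Section 3 states the results and outlines the arguments. Complete proofs are in the supplementary material.

## 2 Supervised and Unsupervised Comparison Trees

The root holds the sample $(X_i,Y_i)_{i\le n}$, with labels in $\{+1,-1\}$. A node with more than $n_0$ points draws two of them as pivots. Each of its points, the pivots included, moves to the child of the closer pivot. A query is routed in the same way and receives the majority label of its leaf. The tree is *fully grown* if $n_0=1$.

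In the **unsupervised tree**, the pivots are a uniformly random pair of distinct points of the node.

In the **supervised tree**, one pivot is drawn uniformly from each class of the node. Splitting a node with only one class does not affect predictions, so we treat it as a leaf. This is Algorithm 1 of Haghiri et al. (2018).

The **stopped tree** is a variant that we introduce. It uses supervised pivots, but a node becomes a leaf as soon as one of its two classes has at most $B=\exp(\sqrt{\log n})$ points.

A **forest** takes the majority vote of $M$ trees grown independently on the same sample. For $n_0=1$, this amounts to pooling the $M$ leaves of the query with multiplicity.

**Intuitive comparison:** In high dimension, a comparison between two pivots of the same class says almost nothing about the label of the query. If the minority makes up a fraction $\eta$ of a node, an unsupervised split is informative with probability about $2\eta$. Halving $\eta$ therefore takes about $1/\eta$ levels, and a typical branch has only about $\log n$ levels. A supervised split is informative however small $\eta$ is.

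## 3 Theoretical Analysis

Haghiri et al. (2017) bound the height and the search error of unsupervised trees under expansion conditions. Haghiri et al. (2018) prove consistency in fixed dimension, for pivots drawn from the population without labels. We know of no earlier result that separates the learning rates of the two pivot rules.

The closest ideas come from boosting. Kearns and Mansour (1999) show that top-down trees amplify any splits that have an advantage on the class-balanced distribution of each node. We borrow this view and their potential $\sqrt{\eta(1-\eta)}$. Class balancing also appears in martingale boosting (Long and Servedio, 2005). Wang et al. (2007) and Perrot and von Luxburg (2019) use two-pivot classifiers within explicit boosting schemes, and Bleakley and Ramdas (2026) study when one example per class beats chance.

The boosting results are upper bounds under weak-learning assumptions. Here we determine the test error of the random tree itself. This requires tracking the repeated use of sample points as pivots, which turns out to change the exponent.

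### 3.1 Gaussian Model

Let $\mathbb P(Y=y)=\pi_y$ and
$$X=Y\mu+\Sigma^{1/2}Z\in\mathbb R^d,$$
where $Z$ is standard Gaussian and independent of $Y$. The oracle compares angles, or equivalently Euclidean distances between normalized points. The sample consists of $n$ independent copies of $(X,Y)$. The quantities $d$, $\mu$, $\Sigma$ and $\pi_\pm$ may depend on $n$.

**Assumption 3.1 (High dimension).** For a fixed $\lambda>0$,
$$\|\mu\|^2=\lambda\|\Sigma\|_F>0\qquad\text{and}\qquad \|\Sigma\|_{\mathrm{op}}\le \|\Sigma\|_F/(\log n)^{10}.$$

For $\Sigma=I$, this reads $\|\mu\|^2=\lambda\sqrt d$ and $d\ge(\log n)^{20}$. We have not optimized the power of the logarithm. In this scaling the sample points are nearly orthogonal, as in Hall et al. (2005). One supervised split sends a query to the pivot of the wrong class with probability close to
$$p:=\Phi(-\sqrt2\lambda)\in(0,1/2),$$
where $\Phi$ is the standard normal distribution function. We set $q:=1-p$.

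The *error* of a classifier $g$ is $\mathbb P(g(X)\ne Y)$, taken over the query, the sample and the pivots. The Bayes error decays faster than every power of $n$, so the rates below are properties of the algorithms.

### 3.2 Learning Curves

Assumption 3.1 is in force throughout. In Theorems 3.1 and 3.2 and in Proposition 3.1, we take $\pi_+=\pi_-=1/2$.

**Theorem 3.1 (Supervised pivots).** *Let $\gamma\in(0,1/2)$ be the unique solution of*
$$p^{-\gamma}+q^{-\gamma}=\frac1{\sqrt{pq}},$$
*and let*
$$\gamma^\star:=1-\frac{\log4}{\log(1/(pq))}.$$
*The fully grown supervised tree has error $n^{-\gamma+o(1)}$. The stopped tree has error $n^{-\gamma^\star+o(1)}$.*

The inequality of arithmetic and geometric means gives $2(pq)^{(1-\gamma)/2}<1=2(pq)^{(1-\gamma^\star)/2}$, so $\gamma<\gamma^\star$. For $p=0.1$, the exponents are about $0.36$ and $0.42$. As $\lambda\to\infty$, they tend to $1/2$ and $1$.

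**Theorem 3.2 (Unsupervised pivots).** *There are constants $c,C>0$, depending only on $\lambda$, such that the following holds for large $n$.*

*(i) Every classifier that is constant on the leaves of the fully grown unsupervised tree has error at least $c/\log n$.*

*(ii) The unsupervised tree with $n_0=\lfloor\sqrt n\rfloor$ has error at most $C/\log n$.*

Part (i) covers every leaf size and every pruning, even if the leaves are labeled with knowledge of the distribution. By Jensen's inequality, all $M$ trees of an unsupervised forest are wrong together with probability at least $(c/\log n)^M$. Hence at least $(\gamma-o(1))\log n/\log\log n$ unsupervised trees are needed to match one supervised tree.

Comparison trees were designed to approximate nearest neighbor search. The supervised tree nevertheless outperforms the exact search.

**Proposition 3.1 (Nearest neighbor).** *The one-nearest-neighbor rule has error $\exp\big(-(2\lambda+o(1))\sqrt{2\log n}\big)$.*

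When one class is rare, no number of trees makes up for unsupervised pivots. Define
$$a^\star:=1-\frac{p\log p+q\log q}{q\log p+p\log q}\in(0,1).$$

**Theorem 3.3 (Forests and rare classes).** *Let $0<\pi_+\le1/2$, and consider forests of $M$ fully grown trees, where $M$ depends arbitrarily on $n$.*

*(i) If $\pi_+=o(1/\log n)$, the unsupervised forest misclassifies a positive query with probability tending to one.*

*(ii) If $\pi_+\ge n^{-a}$ for a fixed $a<a^\star$, the supervised forest has error $O(n^{-c})$ conditionally on either class, where $c=c(\lambda,a)>0$.*

For $p=0.1$ we have $a^\star\approx0.84$.

### 3.3 Sketch of the Proof

The inner products of a query with $O(\log n)$ sample points behave like independent Gaussians, once suitably scaled. A supervised split with two new pivots therefore turns the expected class sizes $(m_+,m_-)$ into $(qm_+,pm_-)$ and $(pm_+,qm_-)$. The sum of $m_+^\alpha m_-^\beta$ over the nodes is conserved when
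$$q^\alpha p^\beta+p^\alpha q^\beta=1.$$
For the stopped tree, the best choice is $\alpha=\beta$, which gives $\gamma^\star$.

The fully grown tree does not stop there. Consider a node with $m$ positive points and a single negative point. That point is a pivot in every split until it is alone. The points that stay with it are unusually close to it, so after $T$ splits a fraction of about $1/T$ remains. Each split also removes its positive pivot, so the process ends when $m/T\approx T$. The resulting negative leaf carries the positive mass of about $\sqrt m$ sample points. This forces $\alpha\ge1/2$, and the choice $\alpha=1/2$ gives $\gamma$.

For the unsupervised tree, we follow the conditional class probability along the branch of the query. With constant probability, the minority fraction reaches order $1/\log n$ and no minority pivot is ever drawn again.

## 4 Conclusion and Future Work

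Drawing one pivot from each class turns a logarithmic learning curve into a polynomial one, at no extra cost per split. Growing the tree until its leaves are pure gives up part of this gain.

These results are asymptotic, and they are specific to Gaussian classes compared by angle. Without normalization, the norms of the pivots make the splitting proportions random, and we expect different exponents. We have not determined the exact error of large forests on balanced classes, nor shown that $a^\star$ is optimal. Whether the stopping rule helps on real data remains to be tested.

---

# Supplementary material

Section S1 proves the results of the paper. Section S2 contains the lemmas on which it relies.

**Notation.** We write $L=\log n$ and $\bar\Phi=1-\Phi$, and we assume that $n$ is large. Positive constants $c,C$ depend only on $\lambda$ and other fixed parameters, and $o(1)$ terms are uniform over nodes. A quantity is *negligible* if it is $O(n^{-t})$ for every $t$. We use the Gaussian tail estimate
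$$\bar\Phi(\omega+h)=\bar\Phi(\omega)\,e^{-h\omega+O(1)}\qquad(\omega\ge0,\ h\text{ bounded}).\tag{1}$$

Rescaling preserves angles, so we assume $\|\Sigma\|_F=1$. Define the *scores*
$$s_i(x):=\langle x,u_i\rangle,\qquad u_i:=\sqrt{\operatorname{tr}\Sigma}\;X_i/\|X_i\|.$$
Then $x$ is closer to $X_i$ than to $X_j$ exactly when $s_i(x)>s_j(x)$. Ties have probability zero and are ignored.

Let $P_y$ be the law of $X$ given $Y=y$. For a set $E$, let $N_y(E)$ be the number of sample points of class $y$ in $E$, and let $m_y(E):=n\pi_yP_y(E)$. The *cell* $C_v$ of a node $v$ is the set of queries routed to $v$. We write $N_y(v)$ and $m_y(v)$ for $N_y(C_v)$ and $m_y(C_v)$.

**The good event.** A set $I$ of indices is *regular* if, for all $i,j\in I$,
$$|\langle\mu,u_i\rangle-\lambda Y_i|\le L^{-4},\qquad |\langle u_i,\Sigma u_j\rangle-\mathbf 1_{i=j}|\le L^{-4}.$$
Let $\mathcal G$ be the event that the whole sample is regular and that, for every $\ell\le n$, every set $E$ defined by $\ell$ comparisons of scores satisfies
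$$N_y(E)\le4m_y(E)+(\ell+1)L^2,\qquad m_y(E)\le4N_y(E)+(\ell+1)L^2\tag{2}$$
for both $y$. By Lemmas S2.1 and S2.2, $\mathcal G$ fails with negligible probability.

**Independent scores.** Under $Q_y$, let the scores be independent with $s_i\sim\mathcal N(\lambda yY_i,1)$. Lemma S2.3 shows that, for every event $E$ depending on a regular set of $O(L)$ scores,
$$P_y(E)=(1+O(L^{-3/2}))\,Q_y(E)+\text{negligible}.\tag{3}$$
The additive term can be omitted if $E$ depends only on the order and signs of these scores.

A point of a node is *unused* if it was not a pivot above that node. A split is *fresh* if both pivots are unused. A node is *simple* if all splits above it are fresh and their pivots form a regular set.

Consider a fresh split at depth $O(L)$ with pivots $i,j$. Suppose that these and all earlier pivots of the branch form a regular set. By (3), the fraction of the cell's $P_y$-mass that follows $i$ is
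$$(1+O(L^{-3/2}))\times\begin{cases}1/2&\text{if }Y_i=Y_j,\\ q&\text{if }y=Y_i\ne Y_j,\\ p&\text{if }y=Y_j\ne Y_i.\end{cases}\tag{4}$$

## S1 Main proofs

### S1.1 Supervised pivots: upper bounds

In this section we only assume that $n\pi_+$ and $n\pi_-$ exceed a fixed positive power of $n$.

We address a node by the word in $\{+,-\}$ that lists the labels of the pivots followed. Thus a letter $+$ discards a negative pivot, and a letter $-$ discards a positive one. For a word $v$ with $k_+$ letters $+$ and $k_-$ letters $-$, define the *nominal masses*
$$\bar m_+(v):=n\pi_+q^{k_+}p^{k_-},\qquad \bar m_-(v):=n\pi_-p^{k_+}q^{k_-}.$$
By (3), a simple node of depth $O(L)$ has $m_y=(1+o(1))\bar m_y$.

Let $\varphi(\alpha,\beta):=q^\alpha p^\beta+p^\alpha q^\beta$. If $\varphi(\alpha,\beta)\le1$, induction on the depth gives, for every finite prefix-free set $\mathcal V$ of words,
$$\sum_{v\in\mathcal V}\bar m_+(v)^\alpha\,\bar m_-(v)^\beta\le(n\pi_+)^\alpha(n\pi_-)^\beta.\tag{5}$$

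Set $K:=\lceil2L/\log(1/q)\rceil$ and $D:=L^{3/4}$. Call a node *almost simple* if its depth is at most $K$ and at most $D$ splits above it are not fresh. Fresh splits involve disjoint pairs of pivots. Keeping only their comparisons and applying (3), we see that on $\mathcal G$ every almost simple node satisfies
$$m_y(v)\le2p^{-D}\,\bar m_y(v)=n^{o(1)}\,\bar m_y(v).\tag{6}$$

The *frontier* is the set of leaves of the stopped tree, viewed as nodes of the fully grown tree.

**Lemma S1.1 (Frontier).** *Outside a negligible event, every frontier node $v$ is almost simple and satisfies $\bar m_\pm(v)\ge n^{-o(1)}$.*

*Proof.* Follow a fixed word of length $K$. Above the frontier, each class has more than $B$ points, of which at most $K$ are used. So each split fails to be fresh with conditional probability at most $2K/B$. The probability that some word of length $K$ meets more than $D$ such splits is at most $4^K(2K/B)^D$, which is negligible.

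Exclude this event and assume $\mathcal G$. A node of depth at most $K$ strictly above the frontier has $m_\pm\ge1$ by (2). Hence it has $\bar m_\pm\ge p^D/2$ by (6). Nominal masses at depth $K$ are at most $1/n$, so no such node has depth $K$. Every frontier node is therefore almost simple. By (2) it is not the root, so $\bar m_\pm\ge p^{D+1}/2$. ∎

**Proposition S1.1 (Long branches).** *Assume $\mathcal G$. Let $v$ be almost simple, and let $w$ be a descendant such that the branch from $v$ to $w$ has $T$ letters $-$. Then*
$$m_+(w)\le n^{o(1)}\,(1+N_-(v))\,\frac{\bar m_+(v)}{T+1}.$$

*Proof.* For $T\le L^3$, this follows from (6). Otherwise, choose $\omega$ with $T\,\bar\Phi(\omega-\lambda+2/L)=L^2$. Since $T\le n$, we have $0\le\omega\le2\sqrt L$.

Let $J$ be the set of the $T$ distinct positive pivots discarded between $v$ and $w$. On $C_w$, each of them has a lower score than some negative point $b$ of $v$. Therefore
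$$C_w\subset\Big\{\max_{j\in J}s_j\le\omega\Big\}\cup\bigcup_b\big(C_v\cap\{s_b>\omega\}\big).$$
The first set has negligible $P_+$-mass by Lemma S2.4.

For each $b$, keep only the fresh comparisons of $C_v$ that do not involve $b$. This omits at most $D+1$ comparisons, so (3) gives
$$m_+(C_v\cap\{s_b>\omega\})\le2p^{-D-1}\,\bar m_+(v)\,\bar\Phi(\omega+\lambda)+\text{negligible}.$$
Finally, $\bar\Phi(\omega+\lambda)\le L^2/T$. The negligible terms are absorbed because $\bar m_+(v)/(T+1)\ge p^K/n\ge n^{-C}$. ∎

Let $\mathcal E_+$ be the sum of $m_+(w)$ over the leaves $w$ that predict $-1$. The error conditional on $Y=+1$ is $\mathbb E[\mathcal E_+]/(n\pi_+)$.

**Proposition S1.2 (Error control).** *Fix $\alpha,\beta\ge0$ with $\varphi(\alpha,\beta)\le1$. Outside a negligible event, the stopped tree satisfies*
$$\mathcal E_+\le n^{o(1)}(n\pi_+)^\alpha(n\pi_-)^\beta.$$
*If $\alpha\ge1/2$, the same holds for the fully grown tree.*

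*Proof.* Assume $\mathcal G$ and the conclusion of Lemma S1.1. We bound the contribution of each frontier node $v$.

If $N_+(v)\le B$, the contribution is at most $m_+(v)\le n^{o(1)}$, by (2).

Otherwise, $N_-(v)\le B<N_+(v)$, and $v$ contributes nothing in the stopped tree. In the fully grown tree, there are at most $B$ negative leaves $w$ below $v$. The branch from $v$ to such a leaf has at most $B$ letters $+$ and some number $T$ of letters $-$. Since $N_+(w)=0$, (2) gives
$$m_+(w)\le(K+B+T+1)L^2\le n^{o(1)}(T+1).$$
Multiplying this by the bound of Proposition S1.1 yields $m_+(w)^2\le n^{o(1)}\bar m_+(v)$. Thus $v$ contributes at most $n^{o(1)}\bar m_+(v)^{1/2}$.

Since $\bar m_\pm(v)\ge n^{-o(1)}$, the contribution is in all cases at most $n^{o(1)}\bar m_+(v)^\alpha\bar m_-(v)^\beta$. Now apply (5). ∎

The upper bounds of Theorem 3.1 follow by symmetry between the classes. Take $(\alpha,\beta)=(1/2,\,1/2-\gamma)$ for the fully grown tree and $\alpha=\beta=(1-\gamma^\star)/2$ for the stopped tree. In both cases $\varphi(\alpha,\beta)=1$.

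### S1.2 Supervised pivots: lower bounds

Now let $\pi_\pm=1/2$. We first show that the square root in the previous proof is attained.

**Proposition S1.3 (Cost of a lone point).** *Assume $\mathcal G$. Let $v$ be a simple node of depth at most $K$, with $m:=\bar m_+(v)\ge1$. Suppose that $v$ has exactly one negative point $b$, and that $b$ is unused. Then the leaf $w$ containing $b$ has $m_+(w)\ge n^{-o(1)}\sqrt m$.*

*Proof.* The branch from $v$ to $w$ consists of $T$ letters $-$, each with negative pivot $b$. Suppose it is longer than $\lceil\sqrt m\rceil$. By Proposition S1.1 and (2), the node reached after $\lceil\sqrt m\rceil$ steps has at most $n^{o(1)}\sqrt m$ positive points. Each further step removes at least one of them. So in every case $T+1\le n^{o(1)}\sqrt m$.

Let $J$ be the set of discarded pivots, and choose $\omega$ with $(T+1)\bar\Phi(\omega-\lambda)=p/8$. A point of $C_v$ lies in $C_w$ whenever $s_b>\omega$ and $s_j\le\omega$ for all $j\in J$. Up to negligible terms, (3) gives
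$$m_+(C_v\cap\{s_b>\omega\})\ge\tfrac34\,m\,\bar\Phi(\omega+\lambda),$$
$$m_+(C_v\cap\{s_b>\omega,\ s_j>\omega\})\le\tfrac2p\,m\,\bar\Phi(\omega+\lambda)\,\bar\Phi(\omega-\lambda).$$
In the second line we omitted the comparison of $C_v$ that involves $j$, if there is one.

Subtracting the sum over $j$, we get $m_+(w)\ge\frac12m\,\bar\Phi(\omega+\lambda)$, up to a negligible term. By (1) and $\omega=O(\sqrt L)$, this is at least $n^{-o(1)}m/(T+1)\ge n^{-o(1)}\sqrt m$. ∎

**Choice of branches.** Set $\beta=1/2-\gamma$ and $\theta=q^{1/2}p^\beta$. Then $1-\theta=p^{1/2}q^\beta$ and $\theta/(1-\theta)=(q/p)^\gamma>1$. Define
$$h_+:=-\theta\log q-(1-\theta)\log p,\qquad h_-:=-\theta\log p-(1-\theta)\log q.$$
We have $h_+<h_-$, and the entropy of $(\theta,1-\theta)$ equals $h_+/2+\beta h_-$.

Fix $0<\varepsilon<(1-h_+/h_-)/3$. Let $\mathcal W$ be the set of words of length $k=\lfloor(1-\varepsilon)L/h_-\rfloor$ with $\lfloor\theta k\rfloor$ letters $+$. By Stirling's formula,
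$$|\mathcal W|=n^{o(1)}e^{k(h_+/2+\beta h_-)}.$$
Each $w\in\mathcal W$ has $\bar m_-(w)=\Theta(n^\varepsilon)$ and $\bar m_+(w)=\Theta(ne^{-kh_+})$.

Let $w_j$ be $w$ followed by $j$ letters $+$, for $j\le\ell:=\lceil2\varepsilon L/\log(1/p)\rceil$. These words have length at most $K$, and
$$\bar m_+(w_j)\ge c\,n^{1-2\varepsilon}e^{-kh_+}\ge c\,n^\varepsilon.\tag{7}$$

**Lemma S1.2 (Lone points occur).** *For each $w\in\mathcal W$, with probability at least $p/3$, some $w_j$ is a simple node with exactly one negative point, and this point is unused.*

*Proof.* Let $j_0=\lfloor\ell/4\rfloor$. From the root down to $w_{j_0}$, both nominal masses are at least $cn^{\varepsilon/2}$. On $\mathcal G$, by (2), each simple node on this branch has at least $cn^{\varepsilon/2}$ points of each class. Its split is then fresh with probability $1-O(Ln^{-\varepsilon/2})$. Thus, with probability $1-o(1)$, the node $w_{j_0}$ is simple and has $\Theta(n^{\varepsilon/2})$ negative points.

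By Lemma S2.6, the probability that $w_{j_0}$ is simple and still contains a negative pivot used above $w$ is at most $k(1-c)^{j_0}=o(1)$. Every letter $+$ discards its own negative pivot. So, with probability $1-o(1)$, all negative points of $w_j$ are unused for all $j\ge j_0$. By (7) and (2), the positive pivots are also unused with probability $1-o(1)$, and the branch remains simple.

Consider a simple node with $N\ge2$ negative points, all unused, and condition on pivots that make its children simple. By Lemma S2.5 and (4), its $+$ child has $\operatorname{Bin}(N-1,p')$ negative points, where $p'=(1+O(L^{-3/2}))p$. Over the $\ell-j_0$ remaining steps, the expected count shrinks by a factor $O(n^{-3\varepsilon/2})$. Hence, with probability $1-o(1)$, the count drops below two at a simple node $w_j$.

At each such step,
$$\frac{\mathbb P(\operatorname{Bin}(N-1,p')=1)}{\mathbb P(\operatorname{Bin}(N-1,p')=0)}=\frac{(N-1)p'}{1-p'}\ge\frac p2.$$
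Summing over the time of the drop, the count drops to exactly one with probability at least $p/(2+p)-o(1)\ge p/3$. ∎

**The fully grown tree.** Different words of $\mathcal W$ lead to different leaves. Lemma S1.2, Proposition S1.3 and (7) give
$$\mathbb E[\mathcal E_+]\ge n^{-o(1)}\,|\mathcal W|\,\big(n^{1-2\varepsilon}e^{-kh_+}\big)^{1/2}=n^{1/2-\varepsilon+\beta(1-\varepsilon)-o(1)}.$$
Since $\varepsilon$ can be arbitrarily small, the error is at least $n^{-\gamma-o(1)}$.

**The stopped tree.** Take the words with $\lfloor(1-\varepsilon)L/\log(1/(pq))\rfloor$ letters of each kind. There are $n^{(1-\gamma^\star)(1-\varepsilon)+o(1)}$ of them, and both of their nominal masses are $\Theta(n^\varepsilon)$.

Extend such a word by letters $-$, and let $v$ be the frontier node on this branch. By Lemma S1.1 and the first step of its proof, with probability $1-o(1)$ the event $\mathcal G$ holds and $v$ is simple of depth at most $K$. By (2), $v$ then lies below the original word, say by $j$ letters.

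The parent of $v$ has more than $B$ positive points, so (2) and (4) give $m_+(v)\ge1$. Hence $n^\varepsilon p^j\ge c$, and
$$\bar m_-(v)\ge c\,n^\varepsilon q^j\ge c'\,n^{\varepsilon(1-\log q/\log p)}.$$
This is a positive power of $n$, so $N_-(v)>B$ by (2). As $v$ is on the frontier, $N_+(v)\le B$. Thus $v$ predicts $-1$ and contributes at least one to $\mathcal E_+$. Summing over the words and letting $\varepsilon\to0$ completes the proof of Theorem 3.1. ∎

### S1.3 Unsupervised pivots

We follow the branch of the query, with the filtration $\mathcal F_k$ of Lemma S2.5. Let $C_k$ be its cell at depth $k$, and let $\tau$ be the depth of its leaf in the fully grown tree.

**Lemma S1.3 (Depth of the query).** *There is a constant $A$ such that $\mathbb P(\tau>AL\mid Y=y)=O(1/n)$, for both $y$ and any class probabilities.*

*Proof.* Let $K'=\lceil20L/p\rceil$, and let $U_k$ be the number of unused points at depth $k$. If $k\le K'$ and $U_k\ge2K'$, at least half of the node is unused. The next split is then fresh with probability at least $1/5$. If it is fresh and preserves regularity, each other unused point leaves the branch with probability at least $p/2$, by (4) and Lemma S2.5.

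Let $U_k'=U_k$ if the node exists, $U_k\ge2K'$ and the pivots so far are regular. Otherwise let $U'_k=0$. We have shown that $\mathbb EU'_{k+1}\le(1-p/10)\,\mathbb EU'_k$, also conditionally on $Y$. Hence $\mathbb EU'_{K'}\le1/n$.

Outside an event of probability $O(1/n)$, at most $4K'$ points therefore remain at depth $K'$. Each split removes at least one, so $\tau\le5K'$. ∎

For the rest of this section, $\pi_\pm=1/2$.

**Large nodes.** Let $k_1=\lfloor L/8\rfloor$, and let $\sigma$ be the first depth at which the node has at most $\sqrt n$ points. We claim that, outside an event of probability $O(n^{-1/4})$,
$$\sigma>2k_1,\text{ and the node at depth }\sigma\text{ is simple with at least }c\sqrt n\text{ points.}\tag{8}$$
On $\mathcal G$, the queries with $\sigma\le2k_1$ lie in at most $2^{2k_1}\le n^{1/4}$ cells, each of probability $O(n^{-1/2})$ by (2). Each split above depth $\min(\sigma,AL)$ is fresh with probability $1-O(L/\sqrt n)$. The bound on the size follows from (2) for the parent, (4) for its split, and (2) for the child.

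**The class probability.** Let $\eta_k=\mathbb P(Y=+1\mid\mathcal F_k)$ and $V_k=\eta_k(1-\eta_k)$. By Lemma S2.5,
$$\eta_k=\frac{P_+(C_k)}{P_+(C_k)+P_-(C_k)}.$$
This is a martingale, so $V_k$ and $\sqrt{V_k}$ are supermartingales. The two pivots of a fresh split have different labels with probability $2V_k$. For a fresh split at depth $O(L)$ that preserves regularity, (4) has the following consequences.

- If the labels agree, then $V_{k+1}=(1+O(L^{-3/2}))V_k$.
- If they differ, then $V_{k+1}\ge cV_k$. Moreover, given the pivots, the mean of $\sqrt{V_{k+1}}$ is
$$\sqrt{V_k}\sum_{\text{children }C'}\sqrt{P_+(C'\mid C_k)\,P_-(C'\mid C_k)}=(2\sqrt{pq}+o(1))\sqrt{V_k}.$$

Let $S_k$ be the event that the node at depth $k$ exists and is simple, and let $W_k=V_k\mathbf 1_{S_k}$. Since $2\sqrt{pq}<1$, we obtain for $k\le k_1$
$$\mathbb EW_{k+1}\le\mathbb EW_k,\qquad \mathbb E\sqrt{W_{k+1}}\le\mathbb E\sqrt{W_k}-c\,\mathbb EW_k^{3/2},$$
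$$\mathbb E[\mathbf 1_{S_{k+1}}/V_{k+1}]\le(1+O(L^{-3/2}))\,\mathbb E[\mathbf 1_{S_k}/V_k]+C.$$

Put $z_k=kW_k$ and $\psi_k=\mathbb E[z_k+\sqrt{z_k}]$. The function $2(z+\sqrt z)-cz^{3/2}$ is bounded above on $[0,\infty)$. Therefore, for $k\ge1$,
$$\psi_{k+1}\le\Big(1+\frac1k\Big)\psi_k-\frac ck\,\mathbb Ez_k^{3/2}\le\Big(1-\frac1k\Big)\psi_k+\frac Ck.$$
So $\psi_k$ is bounded. Iterating the inequality for $1/V_k$ as well, we conclude that
$$\mathbb EW_{k_1}\le C/L,\qquad \mathbb E[\mathbf 1_{S_{k_1}}/V_{k_1}]\le CL.\tag{9}$$

**Proof of Theorem 3.2(ii).** Optional stopping, (8) and (9) give $\mathbb EV_\sigma\le\mathbb EV_{\min(\sigma,k_1)}\le C/L$. Given $\mathcal F_\sigma$, each unused point of the leaf disagrees with $Y$ with probability $2V_\sigma$. By (8) and Lemma S1.3, the used points form a fraction $O(L/\sqrt n)$ of the leaf, except with probability $O(n^{-1/4})$.

An error requires at least half of the leaf to disagree with $Y$. By Markov's inequality, its probability is at most $4\,\mathbb EV_\sigma+O(n^{-1/4})$. ∎

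**Proof of Theorem 3.2(i).** Given the sample and the tree, the best label for a leaf is the class with the larger mass in its cell. Every classifier in question thus has error at least $\mathbb E\min(\eta_\tau,1-\eta_\tau)\ge\mathbb EV_\tau$.

By (8), (9) and Markov's inequality, there are constants $c_1,C_1$ such that
$$\mathbb P\big(S_{k_1},\ c_1/L\le V_{k_1}\le C_1/L\big)\ge1/2.$$
Condition on $\mathcal F_{k_1}$ within this event. By symmetry, we may assume $\eta_{k_1}\le1/2$, so that $\eta_{k_1}\le2C_1/L$.

Call the branch *quiet* up to depth $k$ if its pivots are regular and all pivots after the first $k_1$ splits are negative points that were unused at depth $k_1$. These later pivots may repeat. Under either $Q_y$, their scores are independent, identically distributed, and independent of the scores defining $C_{k_1}$. Their order therefore has the same law under $Q_+$ and $Q_-$. By (3), a quiet branch has
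$$\eta_k=(1+o(1))\,\eta_{k_1}\qquad(k\le AL).$$
Its next split draws an unused positive pivot with probability at most $2\eta_k\le5C_1/L$. So, with probability at least $(1-5C_1/L)^{AL}\ge c$, quietness does not end in this way before depth $AL$.

Quietness can otherwise end only through an irregular sample, or through reuse of a pivot from the first $k_1$ splits. We show that the latter has unconditional probability $o(1)$.

Suppose such an early pivot lies in a simple node whose split is fresh, with pivots $j,j'$. By Lemma S2.6, it follows $j$ with probability at least $c$. If the children are simple, the query follows $j'$ with conditional probability at least $p/2$. Hence the probability that $S_{2k_1}$ holds and an early pivot survives to depth $2k_1$ is at most $2k_1(1-cp/2)^{k_1}=o(1)$. By (8), $S_{2k_1}$ has probability $1-o(1)$, and it excludes reuse above that depth.

Together with Lemma S1.3, this shows that $V_\tau\ge c_1/(2L)$ with probability bounded away from zero. ∎

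### S1.4 Nearest neighbor

**Proof of Proposition 3.1.** Outside a negligible event, the sample is regular and each class has at least $n/3$ points. Fix such a sample. By symmetry, it suffices to consider a positive query. Both thresholds below satisfy $\omega=(1+o(1))\sqrt{2L}$.

For the upper bound, choose $\omega$ with $(n/3)\bar\Phi(\omega-\lambda+2/L)=L^2$. An error requires that all positive points have score at most $\omega$, or that some negative point has score above $\omega$. By Lemma S2.4, (3) and (1), its probability is at most
$$2n\,\bar\Phi(\omega+\lambda)+\text{negligible}=L^2e^{-2\lambda\omega+O(1)}.$$

For the lower bound, choose $\omega$ with $n\bar\Phi(\omega-\lambda)=1/8$. Apply (3) to single scores and to pairs. Up to a negligible term, a given negative point is the only point with score above $\omega$ with probability at least
$$\tfrac34\bar\Phi(\omega+\lambda)-2n\,\bar\Phi(\omega+\lambda)\,\bar\Phi(\omega-\lambda)=\tfrac12\bar\Phi(\omega+\lambda).$$
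These events are disjoint, and each causes an error. By (1), their total probability is at least $e^{-2\lambda\omega-O(1)}$. ∎

### S1.5 Rare classes

**Proof of Theorem 3.3.** By Markov's inequality, conditionally on $Y$, a forest outputs a given label with at most twice the probability of a single tree. It thus suffices to consider one tree.

(i) Condition on $Y=+1$. As long as $k\le AL$ and all pivots are negative and regular, (3) gives $P_+(C_k)=(1+o(1))P_-(C_k)$. By Lemma S2.5, each unused point is then positive with probability at most $2\pi_+$. By Lemma S1.3, the branch ever meets a positive pivot with probability at most $4A\pi_+L+O(1/n)=o(1)$. The single point of the leaf is a pivot of the last split. Hence the tree outputs $+1$ with probability $o(1)$.

(ii) Choose $\kappa$ with $1-a^\star<\kappa<1-a$. At $\zeta=0$, the function $\zeta\mapsto\varphi(1-\zeta,\kappa\zeta)$ equals one and has derivative
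$$-(p\log p+q\log q)+\kappa\,(q\log p+p\log q)<0.$$
Fix $\zeta\in(0,1/2)$ for which its value is at most one. Proposition S1.2 bounds the error on the positive class by
$$n^{o(1)}(n\pi_+)^{-\zeta}\,n^{\kappa\zeta}\le n^{-\zeta(1-a-\kappa)+o(1)}.$$
With the classes exchanged and $(\alpha,\beta)=(1/2,\,1/2-\gamma)$, it bounds the error on the negative class by $n^{-\gamma+o(1)}$. ∎

## S2 Auxiliary results

### S2.1 The good event

**Lemma S2.1 (Regularity).** *The whole sample is regular outside a negligible event.*

*Proof.* We have $\|\Sigma\|_{\mathrm{op}}\le L^{-10}$, and hence $\|\Sigma^2\|_F\le L^{-10}$ and $\operatorname{tr}\Sigma\ge L^{10}$. Condition on the labels, and substitute $X_i=Y_i\mu+\Sigma^{1/2}Z_i$ in
$$\langle\mu,X_i\rangle-\lambda Y_i,\qquad \frac{\|X_i\|^2}{\operatorname{tr}\Sigma}-1,\qquad \langle X_i,\Sigma X_j\rangle-\mathbf 1_{i=j}.$$
Each expression is the sum of three terms: a constant $O(L^{-10})$, a centered Gaussian with standard deviation $O(L^{-5})$, and a centered Gaussian quadratic form whose matrix has Frobenius norm $F=O(L^{-10})$.

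By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), such a form exceeds $t$ in absolute value with probability at most $2\exp(-c\min(t^2/F^2,\,t/F))$. So, for any fixed $c_0>0$, each expression is at most $c_0L^{-4}$ in absolute value, except with probability $e^{-cL^2}$. Take $c_0$ small and apply a union bound over $i,j$. ∎

The next lemma is a sample compression bound in the style of Littlestone and Warmuth (1986).

**Lemma S2.2 (Counts).** *The inequalities (2) hold simultaneously outside a negligible event.*

*Proof.* They are trivial for $\ell\ge n/4$. Otherwise, fix the $\ell$ ordered pairs of indices and condition on those points. The other points contribute a binomial variable $W$ with mean $\nu\in[m_y(E)/2,\,m_y(E)]$, and $W\le N_y(E)\le W+2\ell$.

Markov's inequality for $e^{W}$ and $e^{-W}$ shows that $\nu/2-x\le W\le2\nu+x$, except with probability $2e^{-x}$. The choice $x=(\ell+1)L^2/4$ gives (2). The union bound $\sum_{\ell\ge0}2n^{2\ell}e^{-(\ell+1)L^2/4}$ is negligible. ∎

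### S2.2 Scores

**Lemma S2.3 (Few scores are nearly independent).** *Equation (3) holds. If $E$ depends only on the order and signs of the scores, it holds without the additive term.*

*Proof.* Let $k=O(L)$ be the number of scores, and let $z$ be the score vector minus its $Q_y$-mean. Under $Q_y$, $z$ is standard Gaussian. Under $P_y$, it has law $\mathcal N(h,I+\Delta)$, where all entries of $h$ and $\Delta$ are at most $L^{-4}$ in absolute value. Hence
$$\|h\|=O(L^{-7/2}),\qquad \|\Delta\|_F=O(L^{-3}),\qquad |\log\det(I+\Delta)|\le|\operatorname{tr}\Delta|+\|\Delta\|_F^2=O(L^{-3}).$$
On the ball $\|z\|^2\le L^{3/2}$, the logarithm of the ratio of the two densities is therefore $O(L^{-3/2})$. Under both laws, the complement of this ball has probability at most $e^{-cL^{3/2}}$. This proves (3).

Every feasible pattern of strict order and signs contains a subset of $[-1,1]^k$ of volume at least $1/k!$. On that cube, the $Q_y$-density of the scores is at least $c^k$. The pattern thus has probability at least $e^{-O(L\log L)}$, which absorbs the additive term. ∎

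**Lemma S2.4 (Many scores have a large maximum).** *Let $J$ be a regular set of points of class $y$, and let $0\le\omega\le2\sqrt L$. Then*
$$P_y\Big(\max_{j\in J}s_j\le\omega\Big)\le\exp\big(-|J|\,\bar\Phi(\omega-\lambda+2/L)\big)+e^{-L^2/4}.$$

*Proof.* On this event, the standardized scores are all at most some $x=\omega-\lambda+O(L^{-7/2})$. Their correlations are at most $r=2L^{-4}$.

Slepian's inequality (Slepian, 1962) states that, for a centered Gaussian vector with unit variances, raising correlations cannot decrease the probability that all coordinates are at most $x$. The probability is therefore at most
$$\mathbb P\Big(\sqrt r\,\xi_0+\sqrt{1-r}\,\max_{j\in J}\xi_j\le x\Big),$$
with independent standard Gaussians $\xi_0,\xi_j$. We have $\sqrt r\,\xi_0\ge-1/L$ except with probability $e^{-L^2/4}$. In that case, the event forces $\xi_j\le\omega-\lambda+2/L$ for all $j\in J$. ∎

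### S2.3 Exploring a branch

We explore a branch by following either a prescribed word or the query. Let $\mathcal F_k$ record the index sets of the nodes visited down to depth $k$, the turns taken, and the indices, positions and labels of the pivots of the first $k$ splits. For supervised trees, it also records all training labels. The filtration stays constant once a leaf is reached.

**Lemma S2.5 (Unused points).** *Given $\mathcal F_k$, the unused labeled points of the current node are independent. Each has its original law, given its label if that was recorded, conditioned on lying in the current cell. If the query is followed, the same holds with $(X,Y)$ added to these points.*

*Proof.* This holds at the root. The next pivot indices depend only on $\mathcal F_k$ and on external randomness. By independence, revealing the pivots does not change the law of the other unused points. We then learn, for each of them separately, only its side of the split. This preserves independence and conditions each law on the corresponding child cell. ∎

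**Lemma S2.6 (Old pivots can go either way).** *Let $i$ be a used point in a simple node of depth $k=O(L)$. Given $\mathcal F_k$ and the indices of two unused pivots $j,j'$, the point $X_i$ follows $j$ with probability at least $c$.*

*Proof.* Exactly one comparison defining the cell $C$ involves $s_i$. Under $Q_y$, the two scores in this comparison are independent of all the others. So both signs of $s_i$ have probability at least $c$ under $Q_y(\cdot\mid C)$. By Lemma S2.3, the same holds under $P_y(\cdot\mid C)$, for both $y$.

By Lemma S2.5, the event $s_i(X_j)>0>s_i(X_{j'})$ thus has probability bounded away from zero. On this event, $X_i$ makes an acute angle with $X_j$ and an obtuse angle with $X_{j'}$, so it follows $j$. ∎
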